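\documentclass[12pt]{amsart}
\newcommand{\y}{\mathbf{y}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\rr}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Certificates by interpolation]
{Certificates for integer programming by interpolation:
a short proof of a theorem of Lasserre and Zeron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We give a short proof of the \textit{theorem of the alternative} of
Lasserre and Zeron: for nonnegative integral data, the system $Ax=b$
has no solution $x\in\nn^n$ exactly when some polynomial from an
explicit polyhedral cone is negative at $b$. The same argument proves
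their two linear programming criteria for feasibility and their
exponential certificate. It uses only a telescoping sum and Lagrange
interpolation, and needs neither total unimodularity nor the Farkas
lemma. We also recover the exactness of their hierarchy of relaxations.
\end{abstract}
\maketitle

\section{Introduction}

The subject of this paper is the following membership problem. Given a
matrix $A\in\nn^{m\times n}$ with columns $A_1,\ldots,A_n$ and a vector
$b\in\nn^m$, one wants to certify that $b$ does, or does not, belong to
the semi-group
$$S\,:=\,\{Ax\,:\,x\in\nn^n\}.$$
Fix $\beta\in\nn^m$ with $\beta\geq b$ and $\beta\geq A_k$ for all $k$.
The main result of Lasserre and Zeron \cite{LZ} has a primal and a dual
form. The primal form \cite[Theorem~7]{LZ} gives two explicit linear
systems, each of which has a nonnegative \textit{real} solution exactly
when $b\in S$. The dual form \cite[Theorem~11]{LZ} says that $b\notin S$
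exactly when there is a polynomial $p$, of degree at most $\beta_j$ in
the $j$th variable, such that $p(0)=0$, $p(b)<0$, and
$$p(u+A_k)\geq p(u)\quad\hbox{whenever }u\in\nn^m
\hbox{ and }u+A_k\leq\beta.$$

The proof in \cite{LZ} passes through Lasserre's discrete Farkas lemma
\cite{Lfarkas,Ldual}, by which $b\in S$ if and only if
\begin{equation}\label{binomial}
z^b-1\,=\,\sum_{k=1}^nQ_k(z)\,(z^{A_k}-1)
\end{equation}
for some polynomials $Q_k$ with nonnegative coefficients. One direction
is a telescoping sum. For the other, (\ref{binomial}) is rewritten as a
linear system with a network matrix. Such matrices are totally
unimodular, so the integrality theorem for totally unimodular systems
\cite[Chapter~19]{schrijver} turns a real solution into an integral one,
and $x$ is recovered by differentiation. Multiplying the network system
by a Kronecker product of Vandermonde matrices then gives the primal
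form, and the classical Farkas lemma gives the dual form. The preprint
version of \cite{Lfarkas} proves the discrete Farkas lemma differently,
by a contour integral for the number of solutions. That route avoids
total unimodularity, but the last two steps still have to follow it.

A separate line of work takes its certificates among superadditive
functions. Extending the approach of Dehghanian and Schaefer \cite{DS},
Ajayi, Suriyanarayana and Schaefer \cite[Section~3]{Ajayi} use the
\textit{feasibility function}, which is $0$ at feasible right-hand sides
and $-1$ at the others. Our observation is that this same function, once
interpolated on the box $0\leq u\leq\beta$, is a certificate in the
sense of \cite{LZ}, and that this one fact proves the primal and the
dual form together.

\subsection*{Contribution}
We obtain the following.

\medskip$\bullet$
Theorem~\ref{main} contains Theorems~7 and~11 of \cite{LZ} and the
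exponential alternative at the end of that paper, with the same systems,
cones and degree bounds. The hypothesis $\beta\geq A_k$ is not needed.
From the earlier proof we keep the two elementary ingredients, namely the
telescoping sum and interpolation. Total unimodularity, the integrality
theorem, the recovery of $x$ and the Farkas lemma are all replaced by
the inclusion $S+A_k\subset S$.

\medskip$\bullet$
The certificate comes with a formula, and one polynomial serves for
every infeasible $b\leq\beta$. An example shows that its degree cannot
be lowered in general.

\medskip$\bullet$
The description of the integer hull and the exactness of the hierarchy
\cite[Corollaries~9 and~10]{LZ} also follow without total unimodularity.

\medskip
In \cite{LZ}, membership in a finitely generated semi-group of an
abelian group is first reduced to the case $A\in\nn^{m\times n}$. That
reduction is separate from the theorem and applies here unchanged.

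\subsection*{The method}
The proof is a cycle of three implications.

\textbf{\{1\}} A solution of $Ax=b$ gives a path from $0$ to $b$ whose
steps are columns of $A$. Telescoping along it solves both linear
systems.

\textbf{\{2\}} A nonnegative solution of either system excludes the
corresponding certificate, by a comparison of signs.

\textbf{\{3\}} If $b\notin S$, the interpolant of the feasibility
function is a certificate.

\medskip
Step \textbf{\{1\}} is the construction of \cite{Lfarkas,LZ}, written in
the classical language of paths; see e.g. \cite{frieze,arcflow}. The
function in step \textbf{\{3\}} is that of \cite{Ajayi}, and in network
terms it is the usual cut formed by the nodes reachable from the source
\cite{FF}. The contour integral argument mentioned above is also a
precursor, since it amounts to pairing (\ref{binomial}) with the function
that counts solutions. What we add is the use of these ideas to close
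the cycle, and we do not know of an earlier proof of the theorem along
these lines.

\section{Notation and definitions}

We write $\nn=\{0,1,2,\ldots\}$. Vectors are compared entry by entry, and
a prime denotes transposition. For $u\in\rr^m$ and $z\in\nn^m$ we put
$u^z:=u_1^{z_1}\cdots u_m^{z_m}$, with $0^0=1$, and
$|z|:=z_1+\cdots+z_m$. Throughout, $A\in\nn^{m\times n}$ and
$\beta\in\nn^m$ are arbitrary, and
\begin{eqnarray*}
B&:=&\{u\in\nn^m\,:\,u\leq\beta\},\\
I&:=&\{(k,u)\,:\,1\leq k\leq n,\ u\in\nn^m,\ u+A_k\leq\beta\}.
\end{eqnarray*}
We regard $(k,u)\in I$ as a \textit{step} from $u$ to $u+A_k$ inside the
box $B$. The increments of a function $f:B\to\rr$ form the vector
$\partial f\in\rr^I$ given by
$$\partial f[k,u]\,:=\,f(u+A_k)-f(u).$$

\begin{definition}\label{cones}
For $\xi=(\xi_z)\in\rr^B$ let
$$p_\xi(u):=\sum_{z\in B}\xi_z\,(u^z-0^z),\qquad
f_\xi(u):=\sum_{z\in B}\xi_z\,(z^u-1),$$
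and define the polyhedral cones
$$C_\beta:=\{\xi\in\rr^B:\partial p_\xi\geq0\},\qquad
C^*_\beta:=\{\xi\in\rr^B:\partial f_\xi\geq0\}.$$
\end{definition}

These are the objects of \cite[Section~4.2]{LZ}. Indeed
$p_\xi(u)=\sum_{z\neq0}\xi_zu^z$, and the matrices used there are given
by $\Delta[z;u]=u^z$ and $\Theta'f=\partial f$. Hence the vectors
$(\Delta\Theta)'\xi$ and $\Theta'\Delta\xi$, whose nonnegativity defines
the two cones in \cite{LZ}, are $\partial p_\xi$ and $\partial f_\xi$.

\section{Solvability of $Ax=b$ in nonnegative integers}

\subsection{Interpolation on the box}
We need one standard fact.

\begin{lemma}\label{interpolation}
Every function $f:B\to\rr$ with $f(0)=0$ agrees on $B$ with some
$p_\xi$, and also with some $f_\eta$, where $\xi,\eta\in\rr^B$.
\end{lemma}

\begin{proof}
For $w\in B$, the Lagrange polynomial
\begin{equation}\label{lagrange}
L_w(u)\,:=\,\prod_{j=1}^m\;
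\prod_{t\in\{0,\ldots,\beta_j\}\setminus\{w_j\}}\frac{u_j-t}{w_j-t}
\end{equation}
is a linear combination of the monomials $u^z$ with $z\in B$. It equals
$1$ at $w$ and $0$ elsewhere on $B$. So the rows of the square matrix
$(u^z)_{z,u\in B}$ span $\rr^B$, and therefore so do its columns. We can
thus write $f(u)=\sum_z\xi_zu^z=\sum_z\eta_zz^u$ on $B$. Subtracting the
value at $u=0$ gives $f=p_\xi=f_\eta$ on $B$.
\end{proof}

\subsection{The main result}
Below, the equivalence of (a), (b) and (c) is \cite[Theorem~7]{LZ}. The
equivalence of (a) and (d) is the theorem of the alternative
\cite[Theorem~11]{LZ}, and that of (a) and (e) is its exponential version.

\begin{theorem}\label{main}
Let $A\in\nn^{m\times n}$ and $b,\beta\in\nn^m$ with $b\leq\beta$. Then
any one of the five statements below implies the others.
\begin{description}
\item[(a)] $Ax=b$ for some $x\in\nn^n$.

\medskip\item[(b)] Some nonnegative $\y=(y[k,u])\in\rr^I$ satisfies
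\begin{equation}\label{moments}
b^z-0^z=\sum_{(k,u)\in I}y[k,u]\,\big((u+A_k)^z-u^z\big)
\quad\forall\;z\in B.
\end{equation}

\item[(c)] Some nonnegative $\y=(y[k,u])\in\rr^I$ satisfies
\begin{equation}\label{powers}
z^b-1=\sum_{(k,u)\in I}y[k,u]\,\big(z^{u+A_k}-z^u\big)
\quad\forall\;z\in B.
\end{equation}

\item[(d)] There is no $\xi\in C_\beta$ with $p_\xi(b)<0$.

\medskip\item[(e)] There is no $\xi\in C^*_\beta$ with $f_\xi(b)<0$.
\end{description}
\end{theorem}

\begin{proof}
\textbf{(a)} $\Rightarrow$ \textbf{(b)} and
\textbf{(a)} $\Rightarrow$ \textbf{(c)}.
Write $b=A_{k_1}+\cdots+A_{k_r}$. The partial sums
$0=w_0\leq w_1\leq\cdots\leq w_r=b$ lie in $B$. Let $y[k,u]$ be the
number of indices $i$ with $(k_i,w_{i-1})=(k,u)$. Since
$f(b)-f(0)=\sum_i\big(f(w_i)-f(w_{i-1})\big)$, we have
\begin{equation}\label{telescope}
f(b)-f(0)\,=\,\y'\partial f\quad\hbox{for every }f:B\to\rr.
\end{equation}
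Take $f(u)=u^z$ to get (\ref{moments}), and $f(u)=z^u$ to get
(\ref{powers}).

\medskip
\textbf{(b)} $\Rightarrow$ \textbf{(d)} and
\textbf{(c)} $\Rightarrow$ \textbf{(e)}.
For $\xi\in C_\beta$, multiply (\ref{moments}) by $\xi_z$ and sum over
$z$. This gives $p_\xi(b)=\y'\partial p_\xi\geq0$. For
$\xi\in C^*_\beta$, the same operation on (\ref{powers}) gives
$f_\xi(b)=\y'\partial f_\xi\geq0$.

\medskip
\textbf{(d)} $\Rightarrow$ \textbf{(a)} and
\textbf{(e)} $\Rightarrow$ \textbf{(a)}.
Define $F:B\to\rr$ by
$$F(u)\,:=\,\left\{\begin{array}{rl}
0&\hbox{if }u\in S,\\ -1&\hbox{if }u\notin S.\end{array}\right.$$
Then $F(0)=0$, and $\partial F\geq0$ because $u\in S$ implies
$u+A_k\in S$. By Lemma~\ref{interpolation}, $F=p_\xi=f_\eta$ on $B$ for
some $\xi$ and $\eta$, and $\partial F\geq0$ says that $\xi\in C_\beta$
and $\eta\in C^*_\beta$. If (a) fails, then $p_\xi(b)=f_\eta(b)=-1$, so
(d) and (e) both fail.
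\end{proof}

\begin{rem}\label{same}
By Lemma~\ref{interpolation} and linearity, (\ref{moments}),
(\ref{powers}) and (\ref{telescope}) have the same solutions $\y$, and
it is enough to impose (\ref{telescope}) on any basis of $\rr^B$. The
basis of indicator functions of points gives the network system of
\cite{LZ}. The same equations arise on comparing coefficients in
(\ref{binomial}) with $Q_k(z)=\sum_uy[k,u]z^u$. So the discrete Farkas
lemma \cite[Theorem~4]{LZ}, on which the earlier proof rests, is here a
consequence of Theorem~\ref{main}.
\end{rem}

\section{Relaxations and explicit certificates}

The proof of the main result is complete, and we turn to its
consequences. Fix $b\in B$ and let $\mathcal{P}$ be the set of
nonnegative solutions of (\ref{moments}), or equivalently of
(\ref{telescope}). Let $H$ be the convex hull of $\{x\in\nn^n:Ax=b\}$,
and define $E:\rr^I\to\rr^n$ by $(E\y)_k:=\sum_uy[k,u]$. We call the
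vectors $\y$ built in the first step of the proof of Theorem~\ref{main}
\textit{path vectors}.

The next statement is from \cite[Corollary~9]{LZ}; see also \cite{Lhull}.
We prove it by the classical decomposition of a flow into paths
\cite{FF}.

\begin{corollary}\label{hull}
We have $E\mathcal{P}=H$. If $A$ has no zero column, then $\mathcal{P}$
is a polytope whose vertices are the path vectors, and every vertex of
$H$ is the image of a vertex of $\mathcal{P}$.
\end{corollary}

\begin{proof}
The path vectors lie in the convex set $\mathcal{P}$, and their images
under $E$ are exactly the solutions $x\in\nn^n$ of $Ax=b$. Hence
$H\subset E\mathcal{P}$.

Conversely, let $\y\in\mathcal{P}$. We show that $E\y\in H$ by induction
on the size of the support of $\y$. Let $f$ be $0$ at the points that can
be reached from $0$ by steps in this support, and $-1$ elsewhere on $B$.
Then $f(0)=0$, and $\partial f\geq0$ on the support, so (\ref{telescope})
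gives $f(b)\geq0$. Thus $b$ can be reached, and some path vector $\pi$
has its support inside that of $\y$. Let $t$ be the largest number in
$[0,1]$ with $\y-t\pi\geq0$.

If $t<1$, then $\widetilde\y:=(\y-t\pi)/(1-t)$ lies in $\mathcal{P}$ and
has smaller support than $\y$. By induction,
$E\y=tE\pi+(1-t)E\widetilde\y\in H$.

If $t=1$, put $d:=\y-\pi\geq0$. Applying (\ref{telescope}) to $\y$ and to
$\pi$ with the function $u\mapsto|u|$ gives $\sum_k(Ed)_k|A_k|=0$. So
$(Ed)_k=0$ unless $A_k=0$. When $A_k=0$, the set $H$ is closed under
adding $1$ to the $k$th coordinate, and by convexity under adding any
nonnegative amount. Hence $E\y=E\pi+Ed\in H$.

If $A$ has no zero column, then $d=0$ in the last case, and the same
induction shows that $\mathcal{P}$ is the convex hull of the path vectors.
No path can then repeat a step, so these are $0$--$1$ vectors, and hence
they are exactly the vertices of $\mathcal{P}$. Finally, each vertex of
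$H$ is an integral solution, so it is the image of a path vector.
\end{proof}

\begin{rem}
Choosing a path for each vertex of $H$ embeds the vertices of $H$ among
those of $\mathcal{P}$. This is the sense in which the one-to-one
correspondence of \cite[Corollary~9]{LZ} holds, for there need not be a
bijection. With $A=[1,2]$ and $b=\beta=3$, the sums $1+1+1$, $1+2$ and
$2+1$ give three vertices of $\mathcal{P}$, while $H$ has only the two
vertices $(3,0)'$ and $(1,1)'$.
\end{rem}

\subsection{The hierarchy of relaxations}
Let $c\in\rr^n$ and
$$J_\bullet\,:=\,\inf\{c'x\,:\,Ax=b,\ x\in\nn^n\},$$
with $\inf\emptyset=+\infty$. For $1\leq\ell\leq|\beta|$, let $J_\ell$ be
the infimum of $c'E\y$ over all $\y\geq0$ that satisfy those equations of
(\ref{moments}) for which $|z|\leq\ell$. We recover
\cite[Corollary~10]{LZ}.

\begin{corollary}
We have $J_1\leq J_2\leq\cdots\leq J_{|\beta|}=J_\bullet$. If
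$A_k\leq\beta$ for all $k$, then $J_1$ is the value of the usual linear
relaxation.
\end{corollary}

\begin{proof}
The feasible sets shrink as $\ell$ grows. The last one is $\mathcal{P}$,
so $J_{|\beta|}=\inf_{x\in H}c'x=J_\bullet$ by Corollary~\ref{hull}. Now
suppose that $A_k\leq\beta$ for all $k$. The equations with $|z|\leq1$
say that $AE\y=b$; note that if $\beta_j=0$, then both $b_j$ and the
$j$th row of $A$ vanish. Moreover $(k,0)\in I$ for every $k$, so $E$ maps
the nonnegative orthant of $\rr^I$ onto that of $\rr^n$.
\end{proof}

\subsection{An explicit polynomial certificate}
With $L_w$ as in (\ref{lagrange}), the certificate found in the proof of
Theorem~\ref{main} is
\begin{equation}\label{explicit}
p(u)\,=\,-\sum_{w\in B\setminus S}L_w(u).
\end{equation}
It depends only on $A$ and $\beta$, and it equals $-1$ at every infeasible
$b\in B$. Writing it down requires the set $S\cap B$, so the formula
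should not be read as a faster algorithm for deciding feasibility.

\begin{example}
Take $A=[3,4]$ and $\beta=5$, as in \cite[Example~12]{LZ}. Then
$B\setminus S=\{1,2,5\}$, and (\ref{explicit}) becomes
$$p(u)\,=\,\tfrac1{60}\,u\,(u-3)(u-4)(2u^2-11u-1).$$
Its values at $0,1,\ldots,5$ are $0,-1,-1,0,0,-1$. They do not decrease
along any of the five steps $0\to3$, $1\to4$, $2\to5$, $0\to4$ and
$1\to5$. So $p$ certifies that $3x_1+4x_2=b$ has no solution in $\nn^2$
for $b=1,2,5$.
\end{example}

Interpolation may use the full degree that the theorem allows. In general
no other construction can do better.

\begin{example}
Take $A=[2]$ and let $b=\beta\geq3$ be odd, so that $b\notin S$. Suppose
that $\xi\in C_\beta$ and $\deg p_\xi<b$. The $b$th finite difference of
$p_\xi$ vanishes. Also $p_\xi(w)\geq p_\xi(0)=0$ for even $w\in B$, and
$p_\xi(w)\leq p_\xi(b)$ for odd $w\in B$. Therefore
$$0\,\leq\sum_{w\in B\ \mathrm{even}}\binom bw\,p_\xi(w)
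\,=\sum_{w\in B\ \mathrm{odd}}\binom bw\,p_\xi(w)
\,\leq\,2^{b-1}p_\xi(b).$$
Thus every certificate $p_\xi$ for the equation $2x=b$ has degree exactly
$\beta$.
\end{example}

\end{document}
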